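\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{hyperref}

\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\calL}{\mathcal{L}}

\title{A Short Proof of Ergodic Primal-Dual Gap Rates\\with Unhalved Primal Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the ergodic behavior of primal-dual splitting for the convex problem
\[
    \min_x f(x)+g(x)+h(Ax),
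\]
in which $f$ is $L$-smooth. Dai and Yan recently proved $O(1/K)$ gap rates for Condat--V\~u, PD3O, PDDY/AFBA, and PAPC/PDFP$^2$O on stepsize regions that reach $\tau<2/L$. We give a short, self-contained proof of their theorem on the full regions. Each function is averaged along its own sequence of points, and $f$ is moved to the output only after averaging. No one-step gap inequality is then needed, and there is no residual to dominate. The argument also covers the endpoint $\tau\eta\|A\|^2=4/3$ for PAPC, and a brief supplement takes PD3O beyond $\tau\eta\|A\|^2\le1$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
    \min_{x\in\R^n} f(x)+g(x)+h(Ax),
\end{equation}
with convex functions $f,g,h$, an $L$-Lipschitz gradient $\nabla f$, and a matrix $A\in\R^{m\times n}$. The associated Lagrangian is
\begin{equation}\label{eq:lagrangian}
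    \calL(x,s):=f(x)+g(x)+\ip{Ax}{s}-h^*(s).
\end{equation}
Several methods find a saddle point of $\calL$ using only gradients, proximal maps, and products with $A$ and $A^\top$. We treat four of them: Condat--V\~u~\cite{Condat,Vu}, PD3O~\cite{Yan}, PDDY/AFBA~\cite{LP,Salim}, and, for $g\equiv0$, PAPC/PDFP$^2$O~\cite{CHZ,DST,LV}.

With primal stepsize $\tau$ and dual stepsize $\eta$, the relevant parameters are
\[
    \alpha:=\frac{\tau L}{2},\qquad \beta:=\tau\eta\|A\|^2 .
\]
Convergence theory lets $\alpha$ approach $1$, and for PAPC and PDDY it lets $\beta$ exceed $1$~\cite{LiYan,YanLi}. The gap estimates of~\cite{CP,DST,Yan,YanLi}, on the other hand, stop at $\alpha=1/2$. Davis~\cite{Davis} went past this value for forward-backward schemes in a positive definite metric. Dai and Yan~\cite[Theorem~4.1]{DaiYan} did so for all four methods, including the regimes with $\beta>1$.

The proof in~\cite{DaiYan} derives two estimates for each algorithm. One is a one-step gap inequality at an arbitrary test pair, whose residual may be positive. The other is a Lyapunov descent strong enough to dominate that residual. The large-step cases rely on estimates imported from~\cite{LiYan,YanLi}, and PAPC also needs a lower bound for an indefinite distance.

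We avoid the residual altogether. Put a saddle point at the origin, and let $(u^k,s^{k+1})$ be the output of step $k$. Jensen's inequality, applied separately to $f$, $g$, and $h^*$, gives
\begin{equation}\label{eq:idea}
    \calL(\bar u,s)-\calL(x,\bar s)
    \le \bar d-\ip{\bar P}{x}-\ip{\bar Q}{s}-\ip{\bar e}{\nabla f(\bar u)},
\end{equation}
where bars denote averages over $K$ steps. Here $P^k$ and $Q^k$ are the errors in the two optimality conditions, and $e^k$ is the offset between the gradient point and the output. All three telescope, so their averages are $O(1/K)$. The number $d_k\ge0$ is the sum of the monotonicity terms in the usual convergence argument. If they are kept, that argument shows that $\sum_k d_k<\infty$, and the rate follows.

The paper makes three contributions.
\begin{enumerate}
    \item We turn \eqref{eq:idea} into an abstract averaging theorem. Its conclusion holds at every test pair, although its hypotheses involve neither test pairs nor function values.
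    \item We verify the hypotheses in three short computations, one of which serves both PD3O and PAPC. A single Young inequality handles $\beta>1$, with no free parameters. This proves the whole theorem of~\cite{DaiYan} from textbook facts, and includes the endpoint $\beta=4/3$ for PAPC.
    \item As a by-product, we obtain the rate for PD3O when $\alpha<1$ and $\beta<4/(3+\alpha)$. Whether PD3O tolerates $\beta>1$ was asked in~\cite[Section~7]{DaiYan}.
\end{enumerate}

Several ingredients come from earlier work. Davis and Yin~\cite{DY1,DY2} evaluate each function at its own average and join the averages by Lipschitz continuity. Salim et al.~\cite[Section~5]{Salim} keep the monotonicity terms to obtain rates at a saddle pair for PD3O and PDDY, with small $\alpha$ and $\beta<1$. The Condat--V\~u metric is the standard one~\cite{HeYuan,Condat,Vu}. The matrix $N$ below is a particular choice of the dual metric of Li and Yan~\cite{LiYan}, and our PAPC estimate is a reduced form of theirs. Comparing consecutive dual steps of PDDY is due to Yan and Li~\cite{YanLi}, and our PDDY Lyapunov function is that of~\cite{DaiYan} with a different weight. For Chambolle--Pock, a saddle-pair rate at $\beta=4/3$ appears in~\cite{BUG}.

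Section~\ref{sec:setup} normalizes the problem, and Section~\ref{sec:abstract} contains the averaging theorem. The main theorem is stated in Section~\ref{sec:algorithms} and proved in Section~\ref{sec:verification}. Section~\ref{sec:extension}, on which nothing else depends, extends the PD3O region. Section~\ref{sec:conclusion} concludes.

\section{Problem setup and notation}\label{sec:setup}

We write $\norm{v}_M^2:=\ip{v}{Mv}$ for any symmetric $M$, definite or not. The identity
\begin{equation}\label{eq:polar}
    2\ip{v-v'}{w}=\norm{v}^2-\norm{v'}^2-\norm{v-w}^2+\norm{v'-w}^2
\end{equation}
remains true for the form $\ip{\cdot}{M\,\cdot}$.

\begin{assumption}\label{ass:standing}
The functions $f$, $g$, and $h$ are proper, closed, and convex, $f$ has an $L$-Lipschitz gradient on $\R^n$, and $\calL$ has a saddle point $(x^\star,s^\star)$.
\end{assumption}

\paragraph{Normalization.}
At the saddle point, $q^\star:=-\nabla f(x^\star)-A^\top s^\star\in\partial g(x^\star)$ and $Ax^\star\in\partial h^*(s^\star)$. Substitute $x=x^\star+\sqrt\tau\,\tilde x$ and $s=s^\star+\sqrt\eta\,\tilde s$, and set
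\begin{align*}
    \tilde f(\tilde x)&:=f(x)-f(x^\star)-\ip{\nabla f(x^\star)}{x-x^\star},
    &\tilde g(\tilde x)&:=g(x)-g(x^\star)-\ip{q^\star}{x-x^\star},\\
    \tilde h^*(\tilde s)&:=h^*(s)-h^*(s^\star)-\ip{Ax^\star}{s-s^\star},
    &\tilde A&:=\sqrt{\tau\eta}\,A.
\end{align*}
The new Lagrangian equals $\calL(x,s)-\calL(x^\star,s^\star)$, so gaps are unchanged. We use these data in all proofs and drop the tildes. Thus $\|A\|^2=\beta$, the gradient $\nabla f$ is $2\alpha$-Lipschitz, and $f,g,h^*$ are nonnegative and vanish at $0$. In particular, $\nabla f$, $\prox_g$, and $\prox_{h^*}$ map $0$ to $0$.

We use two standard facts~\cite{BC}: proximal maps are nonexpansive, and
\begin{equation}\label{eq:coco}
    \norm{\nabla f(v)-\nabla f(v')}^2\le2\alpha\ip{\nabla f(v)-\nabla f(v')}{v-v'}.
\end{equation}

\paragraph{A Young inequality.}
For $\beta<2$, put
\[
    b:=\max\{\beta,1\},\qquad c:=\frac2b-1\in(0,1],\qquad
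    H:=I-AA^\top,\qquad N:=I-cAA^\top .
\]
Both $N+H=2I-\frac2bAA^\top$ and $N-H=(1-c)AA^\top$ are positive semidefinite. Hence
\begin{equation}\label{eq:order}
    N\succeq0,\qquad -H\preceq\frac{1-c}{2}AA^\top,
\end{equation}
and expanding $\norm{v-w}_{N+H}^2+\norm{v+w}_{N-H}^2\ge0$ gives
\begin{equation}\label{eq:young}
    2\ip{Hv}{w}\le\norm{v}_N^2+\norm{w}_N^2 .
\end{equation}
Add $2\ip{Ae}{w}\le\frac1c\norm{e}^2+c\norm{A^\top w}^2$ and take $w=Hv+Ae$. Since $\norm{w}_N^2+c\norm{A^\top w}^2=\norm{w}^2$, the result is
\begin{equation}\label{eq:gain}
    \norm{Hv+Ae}^2\le\norm{v}_N^2+\frac1c\norm{e}^2
    \qquad(v\in\R^m,\ e\in\R^n).
\end{equation}

\section{Abstract averaging theorem}\label{sec:abstract}

For the normalized problem, consider any points $x^k,u^k,s^{k+1}$, $k\ge0$, together with
\[
    a^k:=\nabla f(x^k),\qquad q^k\in\partial g(u^k),\qquad r^k\in\partial h^*(s^{k+1}).
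\]
Define the errors
\[
    P^k:=a^k+q^k+A^\top s^{k+1},\qquad Q^k:=r^k-Au^k,\qquad e^k:=x^k-u^k,
\]
and the sum of monotonicity terms
\begin{equation}\label{eq:d}
    d_k:=\ip{a^k}{x^k}+\ip{q^k}{u^k}+\ip{r^k}{s^{k+1}}
       =\ip{P^k}{u^k}+\ip{Q^k}{s^{k+1}}+\ip{a^k}{e^k}.
\end{equation}
The averaged outputs are
\begin{equation}\label{eq:averages}
    \bar u^K:=\frac1K\sum_{k=0}^{K-1}u^k,\qquad
    \bar s^K:=\frac1K\sum_{k=0}^{K-1}s^{k+1}.
\end{equation}

\begin{theorem}[Separate averaging]\label{thm:abstract}
Suppose that vectors $\xi^k$, numbers $V_k\ge0$, and constants $\kappa>0$ and $\gamma>\alpha$ satisfy, for every $k\ge0$,
\begin{gather}
    (P^k,Q^k,e^k)=\xi^k-\xi^{k+1},\qquad
    \max\{\norm{\xi^k}^2,\norm{x^k}^2\}\le\kappa V_k,\label{eq:H1}\\
    2d_k\le V_k-V_{k+1}+\frac1\gamma\norm{a^k}^2.\label{eq:H2}
\end{gather}
Set $B:=\sqrt{\kappa V_0}$. Then, for every $(x,s)$ and $K\ge1$,
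\[
    \calL(\bar u^K,s)-\calL(x,\bar s^K)
    \le\frac1K\left(\frac{\gamma V_0}{2(\gamma-\alpha)}+2B\norm{(x,s)}+12\alpha B^2\right).
\]
\end{theorem}

\begin{proof}
Write bars for averages over $0\le k<K$. The three terms defining $d_k$ are nonnegative, because $0$ minimizes $f$, $g$, and $h^*$. So \eqref{eq:coco} gives $\norm{a^k}^2\le2\alpha d_k$, and \eqref{eq:H2} yields
\begin{equation}\label{eq:descent}
    0\le2(1-\alpha/\gamma)d_k\le V_k-V_{k+1}.
\end{equation}
In particular, $V_k\le V_0$. Summing \eqref{eq:descent} and using \eqref{eq:H1}, we get
\begin{equation}\label{eq:small}
    \bar d\le\frac{\gamma V_0}{2(\gamma-\alpha)K},\qquad
    \norm{(\bar P,\bar Q,\bar e)}\le\frac{2B}{K},\qquad
    \norm{\nabla f(\bar u)}\le2\alpha\norm{\bar x-\bar e}\le6\alpha B.
\end{equation}

We may assume $x\in\dom g$ and $s\in\dom h^*$, since otherwise the gap is $-\infty$. Average the subgradient inequalities for $f$ at $x^k$, for $g$ at $u^k$, and for $h^*$ at $s^{k+1}$. By Jensen's inequality,
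\[
    f(\bar x)+g(\bar u)+h^*(\bar s)-f(x)-g(x)-h^*(s)
    \le\bar d-\ip{\bar a+\bar q}{x}-\ip{\bar r}{s}.
\]
Add $\ip{A\bar u}{s}-\ip{Ax}{\bar s}$ to both sides and use $f(\bar x)\ge f(\bar u)+\ip{\nabla f(\bar u)}{\bar e}$. This gives \eqref{eq:idea}, and \eqref{eq:small} bounds its right-hand side.
\end{proof}

\begin{remark}\label{rem:start}
If the hypotheses hold only for $k\ge1$, the theorem applies to the averages $(u',s')$ over $1\le k<K$. The first output can be put back whenever $u^0\in\dom g$ and $s^1\in\dom h^*$. Indeed, $G(u,t):=\calL(u,s)-\calL(x,t)$ is convex, so
\[
    K\,G(\bar u^K,\bar s^K)\le G(u^0,s^1)+(K-1)\,G(u',s'),
\]
where the last term is absent for $K=1$. Moreover, $G(u^0,s^1)\le f(u^0)+g(u^0)+h^*(s^1)+\ip{Au^0}{s}-\ip{Ax}{s^1}$. The gap is therefore still at most $C(1+\norm{(x,s)})/K$ for a constant $C$.
\end{remark}

\section{Algorithms and unified theorem}\label{sec:algorithms}

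This section is written in the original variables. The iterations and outputs are those of~\cite{DaiYan}, and the dual output is always $s^{k+1}$.

\paragraph{Condat--V\~u.} The primal output is $u^k:=x^{k+1}$, where
\begin{align*}
    x^{k+1}&=\prox_{\tau g}\bigl(x^k-\tau\nabla f(x^k)-\tau A^\top s^k\bigr),\\
    s^{k+1}&=\prox_{\eta h^*}\bigl(s^k+\eta A(2x^{k+1}-x^k)\bigr).
\end{align*}

\paragraph{PD3O.} The primal output is $u^k:=x^k$, where
\begin{align*}
    x^k&=\prox_{\tau g}(z^k),\\
    s^{k+1}&=\prox_{\eta h^*}\bigl((I-\tau\eta AA^\top)s^k+\eta A(2x^k-z^k-\tau\nabla f(x^k))\bigr),\\
    z^{k+1}&=x^k-\tau\nabla f(x^k)-\tau A^\top s^{k+1}.
\end{align*}

\paragraph{PDDY/AFBA.} The primal output is $u^k:=y^k$, where
\begin{align*}
    s^{k+1}&=\prox_{\eta h^*}(s^k+\eta Ay^k),\\
    x^{k+1}&=y^k-\tau A^\top(s^{k+1}-s^k),\\
    y^{k+1}&=\prox_{\tau g}\bigl(x^{k+1}-\tau\nabla f(x^{k+1})-\tau A^\top s^{k+1}\bigr).
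\end{align*}
The initial point $y^0$ is itself an output, and no bound can hold at $K=1$ if $g(y^0)=+\infty$. In that case only, the averages are understood to start at $k=1$, as in~\cite[Section~5.3]{DaiYan}.

\paragraph{PAPC/PDFP$^2$O.} This is PD3O with $g\equiv0$, so that $z^k=x^k$, but with primal output $u^k:=x^{k+1}$.

\begin{theorem}[Unified primal-dual gap rates]\label{thm:unified}
Under Assumption~\ref{ass:standing}, run one of the four algorithms with stepsizes as in Table~\ref{tab:conditions}. There is a constant $C$ such that the averages \eqref{eq:averages} satisfy
\[
    \calL(\bar u^K,s)-\calL(x,\bar s^K)\le\frac{C\,(1+\norm{x-x^\star}+\norm{s-s^\star})}{K}
\]
for all $(x,s)$ and all $K\ge1$. Hence the gap restricted to any bounded test set is $O(1/K)$, and
\[
    0\le\calL(\bar u^K,s^\star)-\calL(x^\star,\bar s^K)\le\frac CK .
\]
\end{theorem}

This contains \cite[Theorem~4.1]{DaiYan}, which asserts a finite constant for each test pair on the same regions, with $\beta<4/3$ for PAPC.

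\begin{table}[ht]
\centering
\caption{Stepsize regions and the constant $\gamma$ in \eqref{eq:H2}. Here $b=\max\{\beta,1\}$, and the PDDY bound is read as $4/3$ when $\alpha=0$.}
\label{tab:conditions}
\smallskip
\begin{tabular}{lll}
\toprule
Algorithm & Stepsize condition & $\gamma$\\
\midrule
Condat--V\~u & $\alpha+\beta<1$ & $1-\beta$\\[1mm]
PD3O & $\alpha<1,\ \beta\le1$ & $1$\\[1mm]
PDDY/AFBA & $\alpha<1,\ \beta<\dfrac{4\alpha-3+\sqrt{9-8\alpha}}{2\alpha}$ & $\dfrac{4-3b}{(2-b)^2}$\\[3mm]
PAPC/PDFP$^2$O & $\alpha<1,\ \beta\le4/3$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Algorithm-specific verification}\label{sec:verification}

The normalization of Section~\ref{sec:setup} turns each algorithm into the same algorithm with $\tau=\eta=1$. To see this, transform $y$ like $x$, put $z=x^\star+\tau q^\star+\sqrt\tau\,\tilde z$, and substitute $\tau\nabla f(x)=\tau\nabla f(x^\star)+\sqrt\tau\,\nabla\tilde f(\tilde x)$ and
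\begin{align*}
    \prox_{\tau g}(x^\star+\tau q^\star+\sqrt\tau\,v)&=x^\star+\sqrt\tau\,\prox_{\tilde g}(v),\\
    \prox_{\eta h^*}(s^\star+\eta Ax^\star+\sqrt\eta\,w)&=s^\star+\sqrt\eta\,\prox_{\tilde h^*}(w).
\end{align*}
If $g\equiv0$, then $\tilde g\equiv0$ as well.

Every row of Table~\ref{tab:conditions} has $\beta\le4/3$ and $\gamma>\alpha$. This needs checking only for PDDY. Its bound on $\beta$ is the largest root of the convex polynomial $p(t):=\alpha(2-t)^2+3t-4$. Since $p(1)<0\le p(4/3)$, this root lies in $(1,4/3]$, and $p(b)<0$, which says $\gamma>\alpha$.

The lower bound in Theorem~\ref{thm:unified} is the saddle-point property, so it remains to check \eqref{eq:H1} and \eqref{eq:H2}. In each case $q^k$ and $r^k$ are the input minus the output of the corresponding proximal map. We abbreviate $\delta_x^k:=x^k-x^{k+1}$, and likewise $\delta_z^k$ and $\delta_s^k$.

\subsection{Verification for Condat--V\~u}

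Let
\[
    w^k:=(x^k,s^k),\qquad
    M:=\begin{pmatrix}I&-A^\top\\-A&I\end{pmatrix},\qquad
    V_k:=\norm{w^k}_M^2 .
\]
With $\gamma=1-\beta>0$ we have $\norm{(x,s)}_M^2\ge\gamma\norm{x}^2+\norm{s-Ax}^2$, so $M\succ0$. The subgradients are $q^k=\delta_x^k-a^k-A^\top s^k$ and $r^k=\delta_s^k+A(x^{k+1}-\delta_x^k)$, whence
\[
    (P^k,Q^k)=M(w^k-w^{k+1}),\qquad e^k=\delta_x^k .
\]
Thus \eqref{eq:H1} holds with $\xi^k=(Mw^k,x^k)$ and some $\kappa$. By \eqref{eq:d} and \eqref{eq:polar},
\[
    2d_k=V_k-V_{k+1}+2\ip{a^k}{e^k}-\norm{w^k-w^{k+1}}_M^2 .
\]
The last two terms sum to at most $2\ip{a^k}{e^k}-\gamma\norm{e^k}^2\le\norm{a^k}^2/\gamma$, which gives \eqref{eq:H2}.

\subsection{Verification for PD3O and \texorpdfstring{PAPC/PDFP$^2$O}{PAPC/PDFP2O}}\label{sec:pd3o}

For both methods, let $V_k:=\norm{z^k}^2+\norm{s^k}_N^2$. The $z$-update reads $x^k-A^\top s^{k+1}=z^{k+1}+a^k$, and so
\[
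    q^k=z^k-x^k,\qquad P^k=\delta_z^k,\qquad r^k=H\delta_s^k+A(x^k-\delta_z^k).
\]
The remaining errors depend on the output:
\[
\begin{array}{llll}
    \text{PD3O:}& Q^k=H\delta_s^k-A\delta_z^k,& e^k=0,& \xi^k=(z^k,\,Hs^k-Az^k,\,0);\\[1mm]
    \text{PAPC:}& Q^k=H\delta_s^k,& e^k=\delta_z^k,& \xi^k=(z^k,\,Hs^k,\,z^k).
\end{array}
\]
We have $\norm{x^k}\le\norm{z^k}$, and $c=1$ for PD3O, so \eqref{eq:gain} gives \eqref{eq:H1} with $\kappa=2$. In both cases \eqref{eq:d} becomes
\begin{equation}\label{eq:pd3o-d}
    d_k=\ip{\delta_z^k}{z^{k+1}+a^k}+\ip{H\delta_s^k}{s^{k+1}}.
\end{equation}
By \eqref{eq:polar} and \eqref{eq:young}, respectively,
\begin{align*}
    2\ip{\delta_z^k}{z^{k+1}+a^k}
    &=\norm{z^k}^2-\norm{z^{k+1}}^2+\norm{a^k}^2-\norm{q^k+A^\top s^{k+1}}^2,\\
    2\ip{H\delta_s^k}{s^{k+1}}
    &\le\norm{s^k}_N^2-\norm{s^{k+1}}_N^2+2(1-c)\norm{A^\top s^{k+1}}^2 .
\end{align*}
The final terms of these two lines have a nonpositive sum: for PD3O because $c=1$, and for PAPC because $q^k=0$ and $c\ge1/2$. Adding the lines gives \eqref{eq:H2} with $\gamma=1$.

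\subsection{Verification for PDDY/AFBA}

By Remark~\ref{rem:start}, it suffices to consider $k\ge1$. Let
\[
    E_k:=\norm{x^k}^2+\norm{s^k}^2,\qquad
    V_k:=E_k+\frac{1-c}{2c}\norm{\delta_s^{k-1}}_N^2 .
\]
From $q^k=x^k-y^k-a^k-A^\top s^k$, $r^k=\delta_s^k+Ay^k$, and $x^{k+1}=y^k+A^\top\delta_s^k$, we get
\[
    P^k=\delta_x^k,\qquad Q^k=\delta_s^k,\qquad e^k=x^k-y^k=\delta_x^k+A^\top\delta_s^k .
\]
Thus \eqref{eq:H1} holds with $\xi^k=(x^k,s^k,x^k+A^\top s^k)$ and $\kappa=2+\beta$. Applying \eqref{eq:polar} to the terms $\ip{\delta_x^k}{y^k}$ and $\ip{\delta_s^k}{s^{k+1}}$ of \eqref{eq:d} gives
\begin{equation}\label{eq:pddy-d}
    2d_k=E_k-E_{k+1}+2\ip{a^k}{e^k}-\norm{e^k}^2-\norm{\delta_s^k}_H^2 .
\end{equation}
The proximal inputs that produce $s^k$ and $s^{k+1}$ differ by $\delta_s^{k-1}+A(y^{k-1}-y^k)=H\delta_s^{k-1}+Ae^k$. Nonexpansiveness and \eqref{eq:gain} therefore yield
\[
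    \norm{\delta_s^k}_N^2+c\norm{A^\top\delta_s^k}^2=\norm{\delta_s^k}^2
    \le\norm{\delta_s^{k-1}}_N^2+\frac1c\norm{e^k}^2 .
\]
Together with \eqref{eq:order}, this bounds the last term of \eqref{eq:pddy-d}:
\[
    -\norm{\delta_s^k}_H^2\le\frac{1-c}{2}\norm{A^\top\delta_s^k}^2
    \le\frac{1-c}{2c}\Bigl(\norm{\delta_s^{k-1}}_N^2-\norm{\delta_s^k}_N^2\Bigr)+\frac{1-c}{2c^2}\norm{e^k}^2 .
\]
Since $1-\frac{1-c}{2c^2}=\frac{4-3b}{(2-b)^2}=\gamma$, we arrive at
\[
    2d_k\le V_k-V_{k+1}+2\ip{a^k}{e^k}-\gamma\norm{e^k}^2\le V_k-V_{k+1}+\frac1\gamma\norm{a^k}^2 .
\]
This is \eqref{eq:H2}, and the proof of Theorem~\ref{thm:unified} is complete.\qed

\section{A larger product condition for PD3O}\label{sec:extension}

The example in~\cite[Section~6]{DaiYan} shows that PD3O can diverge inside the rectangle $\alpha<1$, $\beta<4/3$. Nevertheless, for every $\alpha<1$ the gap rate survives on an interval beyond $\beta=1$.

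\begin{theorem}\label{thm:pd3o}
The conclusion of Theorem~\ref{thm:unified} also holds for PD3O when $1<\beta<4/(3+\alpha)$.
\end{theorem}

\begin{proof}
Normalize as before. Put $\lambda:=1-c$ and $\gamma:=1-2\lambda=4/\beta-3$, so that $\alpha<\gamma<1$ and $0<\lambda<1/2$. By \eqref{eq:coco}, the map $T:=(I-\nabla f)\circ\prox_g$ is nonexpansive, and $T(0)=0$. For $k\ge1$ we have $A^\top s^k=T(z^{k-1})-z^k$, so \eqref{eq:order} gives
\begin{equation}\label{eq:ext}
    -\norm{s^k}_H^2\le\lambda\bigl(\norm{z^{k-1}}^2+\norm{z^k}^2\bigr),\qquad
    -\norm{\delta_s^k}_H^2\le\lambda\bigl(\norm{\delta_z^{k-1}}^2+\norm{\delta_z^k}^2\bigr).
\end{equation}
Let $W_k:=\norm{z^k}^2+\norm{s^k}_H^2+\lambda\norm{\delta_z^{k-1}}^2$. Identity \eqref{eq:pd3o-d} holds for all stepsizes. With \eqref{eq:polar} and the second bound in \eqref{eq:ext}, it gives
\[
    2d_k\le W_k-W_{k+1}+2\ip{a^k}{\delta_z^k}-\gamma\norm{\delta_z^k}^2
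    \le W_k-W_{k+1}+\frac1\gamma\norm{a^k}^2 .
\]
As in \eqref{eq:descent}, $W_k$ is nonincreasing. The first bound in \eqref{eq:ext} now gives $(1-\lambda)\norm{z^k}^2\le W_1+\lambda\norm{z^{k-1}}^2$, so $z^k$ is bounded because $\lambda<1/2$. Hence $x^k$ and $A^\top s^k$ are bounded, and so is $\norm{s^k}^2\le W_1+\norm{A^\top s^k}^2$. Taking $V_k$ to be $W_k$ plus a large constant, and $\xi^k$ as in Section~\ref{sec:pd3o}, we obtain \eqref{eq:H1} and \eqref{eq:H2} for $k\ge1$. Remark~\ref{rem:start} finishes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the four methods considered here, the ergodic gap rate at every test pair follows from one Lyapunov inequality centered at a saddle point. The test pair meets the iteration only through errors that telescope, and the offset between the gradient point and the output telescopes too. We have not optimized the constants, and we do not know whether the PD3O region of Theorem~\ref{thm:pd3o} is sharp.

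\end{document}
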